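# A Short Proof that Deciding Morality of Graphs is $\mathcal{NP}$-complete

Claude

*Autonomous unpublished manuscript*

## Abstract

Verma and Pearl proved that it is $\mathcal{NP}$-complete to decide whether an undirected graph is the moral graph of a directed acyclic graph (dag). We give a short, self-contained proof by direct reduction from 3-SAT. The reduction uses four vertices per variable, two per clause and two more, and its analysis needs only one 4-cycle for each clause and one triangle for each variable.

## 1 INTRODUCTION

Moral graphs connect symmetric statistical associations with directed models. Join two variables whenever they are dependent given all the others. If the distribution is faithful to a dag, the resulting graph is the moral graph of that dag. An analyst who wants to explain the observed associations by a dag must therefore ask whether their graph is moral.

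Pearl and Wermuth [6] gave some necessary and some sufficient conditions for morality, and Verma and Pearl [8] proved the general problem $\mathcal{NP}$-complete. The reduction in [8] turns a 3-CNF formula with $n$ variables and $t$ clauses into a graph with $32n+22t+8$ vertices. Its analysis propagates forced orientations, by induction, along a chain of variable gadgets, and then shows that an unsatisfied clause would close a long directed cycle. Li, Korb and Allison [4] modified that reduction to obtain hardness for maximum degree five. Roberts and Sheng [7] studied moral graphs under the name of phylogeny graphs. These are a variant of the competition graphs of dags, whose recognition Opsut [5] proved $\mathcal{NP}$-complete.

This paper proves the theorem of [8] with $4n+2t+2$ vertices, without induction and without tracing ancestors from one gadget to another. Each clause is forced to share a child with a fixed vertex $r$, and that child must be one of its literals. A single triangle keeps two complementary literals from both serving as such children. The only result we assume is the $\mathcal{NP}$-completeness of 3-SAT. Our graphs have unbounded degree, so the later refinement in [4] is not covered.

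Several ingredients are borrowed. From [8] come the use of a 4-cycle to force a common child, the collection of a literal's occurrences into a clique, and the recording of a truth value in the direction of an edge. The use of a vertex whose neighborhood is a clique to account for the edges of that clique goes back to the exterior cliques of [6], as described in [8]. Describing the edges by a cover with cliques is standard for competition graphs [2]. Our contribution is the reduction itself.

## 2 PRELIMINARIES

We speak of *edges* in an undirected graph and of *arcs* in a dag.

**2.1 Definition.** The *family* of a vertex $v$ in a dag $D$ consists of $v$ and its parents. The *moral graph* of $D$ has the same vertices as $D$, and two distinct vertices are adjacent in it iff some family contains both. Equivalently, they are adjacent iff they are joined by an arc or have a common child. □

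**2.2 Problem.** *Call an undirected graph moral when it is the moral graph of at least one dag. Determine whether an input graph is moral.* □

**2.3 Theorem.** *[1, 3] The following problem, 3-SAT, is $\mathcal{NP}$-complete: given a set of clauses, each a nonempty set of at most three literals, determine whether some truth assignment makes at least one literal of every clause true.* □

## 3 A NECESSARY CONDITION

The next lemma is a form of the 4-cycle argument of [6, 8].

**3.1 Lemma.** *Let $G$ be the moral graph of a dag $D$, and let $u-p-q-v-u$ be a 4-cycle of $G$ such that neither $p$ nor $q$ lies in a triangle of $G$. Then no arc of $D$ joins $u$ and $v$.*

**Proof:** Two vertices with a common child form a triangle with it, so the edges $up$, $pq$ and $qv$ all come from arcs. Suppose that $uv$ does too. Whichever of the four vertices is last in a topological order of $D$ then has both of its neighbors on the cycle as parents. These three vertices form a triangle containing $p$ or $q$, a contradiction. □

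## 4 COMPLEXITY ANALYSIS

**4.1 Theorem.** *It is $\mathcal{NP}$-complete to decide whether an undirected graph is moral.*

**Proof:** The problem belongs to $\mathcal{NP}$: given a directed graph on the vertex set $V$ of the input, we can test its acyclicity and compute its moral graph in $O(|V|^3)$ time.

For hardness, let $F$ be an instance of 3-SAT with $n$ variables and $t$ clauses. We may assume that no clause contains both a literal $\ell$ and its complement $\bar\ell$, since such clauses can be deleted. We build a graph $G$, record three facts about it, and show that $G$ is moral iff $F$ is satisfiable.

### 4.1.1 Construction

The graph $G$ has two vertices $r$ and $s$, two vertices $c$ and $c'$ for each clause $c$, and two vertices $\ell$ and $\ell'$ for each of the $2n$ literals $\ell$. When applied to vertices, the words "clause" and "literal" refer to the unprimed ones.

Let $C(\ell)$ be the set of clauses containing $\ell$. Two distinct vertices are adjacent iff they lie together in one of the following sets, where $c$ ranges over the clauses and $\ell$ over the literals:

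- (E1) $\{r,s\}$, $\{s,c'\}$ and $\{c',c\}$;
- (E2) $\{r,\ell,\bar\ell\}$;
- (E3) $\{r,\ell\}\cup C(\ell)$;
- (E4) $\{\ell',\ell\}\cup C(\ell)$.

Thus $G$ has $4n+2t+2$ vertices and can be built in polynomial time.

### 4.1.2 Constraints

The following facts hold for every clause $c$ and every literal $\ell$.

**(a)** *The graph $G$ contains the 4-cycle $r-s-c'-c-r$, and neither $s$ nor $c'$ lies in a triangle.* The edge $rc$ comes from (E3), since $c$ is nonempty. The neighbors of $s$ are $r$ and the primed copies of the clauses, and the neighbors of $c'$ are $s$ and $c$. Neither neighborhood contains an edge.

**(b)** *Every common neighbor of $r$ and $c$ is a clause or a literal of $c$.* The neighbors of $r$ are $s$, the clauses and the literals, and $c$ is adjacent neither to $s$ nor to a literal outside $c$.

**(c)** *The only common neighbor of $\ell$ and $\bar\ell$ is $r$.* The neighborhood of $\ell$ is $\{r,\bar\ell,\ell'\}\cup C(\ell)$, and $C(\ell)$ is disjoint from $C(\bar\ell)$.

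### 4.1.3 Morality implies Satisfiability

Let $G$ be the moral graph of a dag $D$. By (a) and Lemma 3.1, no arc joins $r$ and a clause. Each clause $c$ is nevertheless adjacent to $r$, so $c$ and $r$ have a common child. Choose one and call it $\ell_c$. Being a child of $r$, it is not a clause, so by (b) it is a literal of $c$.

We claim that no two chosen literals are complementary. Suppose that $\ell_c=\ell$ and $\ell_d=\bar\ell$. Since $\ell$ and $\bar\ell$ are adjacent, some family contains both. By (c), that family is a subset of $\{r,\ell,\bar\ell\}$, and so it is the family of one of these three vertices. Each case is impossible:

- the family of $\ell$ contains the clause $c$;
- the family of $\bar\ell$ contains the clause $d$;
- the family of $r$ does not contain $\ell$, which is a child of $r$.

Hence some assignment makes every $\ell_c$ true, and it satisfies $F$.

### 4.1.4 Satisfiability implies Morality

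Given a satisfying assignment, define $D$ by the following table.

| Vertex | Parents | Family |
|---|---|---|
| $r$ | none | $\{r\}$ |
| $s$ | $r$ | (E1) |
| $c'$ | $s$ | (E1) |
| $c$ | $c'$ | (E1) |
| true literal $\ell$ | $\{r\}\cup C(\ell)$ | (E3) |
| false literal $\ell$ | $r,\ \bar\ell$ | (E2) |
| $\ell'$ | $\{\ell\}\cup C(\ell)$ | (E4) |

Every parent belongs to an earlier row than its child, so $D$ is acyclic. Its families other than $\{r\}$ are exactly the sets (E1), (E2) and (E4), together with the sets (E3) of the true literals. Its moral graph is therefore a subgraph of $G$.

It remains to check that every edge inside the set (E3) of a false literal $\ell$ lies in a family. An edge that avoids $r$ lies in (E4). The edge $r\ell$ lies in (E2). An edge $rc$ lies in the set (E3) of a true literal of $c$, and such a literal exists because $c$ is satisfied. So the moral graph of $D$ is $G$. □

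**4.2 Example.** The formula $(X+Y+Z)(\bar X+\bar Y+Z)(\bar X+\bar Y+\bar Z)$ illustrates the reduction in [8], where its graph has 170 vertices. Here it has 20. Call its clauses $c_1,c_2,c_3$, and let $X,\bar Y,\bar Z$ be the true literals. In the dag of Section 4.1.4, the vertex $r$ shares the child $X$ with $c_1$, the child $\bar Y$ with $c_2$ and $c_3$, and the child $\bar Z$ with $c_3$. The three triangles (E2) are the families of the false literals $\bar X$, $Y$ and $Z$. □
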